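# Learned Neuronized Priors Have Sublinear Estimation Regret under Arbitrary Collinearity, Given More Than Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuronized prior reduces the choice among shrinkage priors to the choice of an activation function. We ask whether the data can make this choice without loss for estimating and selecting regression coefficients. Suppose that the error variance is known, and that the $p$ coefficients are drawn from a neuronized prior whose unknown activation function obeys a given moment bound of order $q>2$. We construct a hyper-prior on the activation function that does not depend on the design. Its posterior mean, projected onto a ball, has squared estimation error within $o(p)$ of that of the Bayes oracle. This holds uniformly over all designs with operator norm at most $\exp(\log^2p)$, with no condition on the sample size, the rank, or the correlations between covariates. When the effective rank of the design is proportional to $p$, the posterior probabilities that individual coefficients exceed a fixed size also agree with the oracle's, on average over the coefficients. The regret bound is close to the best possible. For some designs with orthogonal rows, every estimator has worst-case regret at least of order $p/(\log p)^{2q+4}$ when $q>2$, and at least of order $p$ when $q=2$.

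## 1 Introduction

Our setting is the Gaussian linear model
$$
y=X\theta+\xi,\qquad \xi\sim N(0,I_n),\tag{1}
$$
where $X$ is a fixed $n\times p$ matrix with columns $X_1,\dots,X_p$. The error variance is known and has been scaled to one. Shin and Liu (2018) introduced the neuronized priors
$$
\theta_j=T(\alpha_j)\,w_j,\qquad \alpha_j,w_j\overset{iid}{\sim}N(0,1),\tag{2}
$$
where we have absorbed their bias $\alpha_0$ and global scale $\tau_w$ into the activation function $T$. Different choices of $T$ give spike-and-slab, Lasso-like and horseshoe-like priors. One aim of that construction is to let the user try many priors on one data set, and its authors found in simulations that no procedure was best throughout. It is therefore natural to treat $T$ as unknown. The benchmark is an oracle that knows the $T$ which generated the coefficients. The excess risk over this oracle is called the *regret*, and regret $o(p)$ is asymptotic optimality in the sense of Robbins (1956).

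For $X=I$ the problem is well understood. Over light-tailed priors the optimal regret is polylogarithmic in $p$ (Jiang and Zhang, 2009; Polyanskiy and Wu, 2021), and hierarchical Bayes rules have similar guarantees (Cannella et al., 2026; Ignatiadis and Kankanala, 2026).

In regression, Gaussian scale mixtures are routinely learned from the data (Zeng and Zhou, 2017; Kim et al., 2024), but the available theory restricts the design. Mukherjee et al. (2023) approximate the oracle posterior when $n\ge p$, the design is well conditioned, and a mean-field approximation is accurate. Fan et al. (2023) obtain regret $o(p)$ for compactly supported priors, under design conditions that hold for well-conditioned random matrices with $n\asymp p$. Fan et al. (2026) discuss that result and study estimation of the prior from a sublinear number of observations. Lee and Deb (2026) treat parametric priors under random designs. For general priors some design condition is unavoidable: if $X\mathbf 1=0$, translating the prior moves the oracle but not the law of $y$ (compare Mukherjee et al., 2023, Example 1).

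Two difficulties arise for a general design. First, Tweedie's formula recovers only the posterior mean of $X\theta$ from the law of $y$. It says nothing about the component of $\theta$ in the null space of $X$. Second, consistent estimation of the prior does not obviously suffice. High-dimensional posteriors undergo phase transitions (Barbier et al., 2019), near which a small change in the prior changes the posterior greatly. We overcome both difficulties for the following prior.

**Definition 1.1 (Learned neuronized prior).** Fix $q>2$ and $\kappa\in(1/q,1/2)$, and set
$$
N=\lceil\log^4p\rceil,\qquad h_-=\exp(-2\log^2p),\qquad h_+=p^{\kappa}.
$$
Let $T$ be a random non-decreasing step function. Its $N-1$ knots are the order statistics of independent $N(0,1)$ variables. Its $N$ values are, independently, the order statistics of independent log-uniform variables on $[h_-,h_+]$. Condition $T$ on the event $\mathbb E_\alpha T(\alpha)^q\le2$, and then draw $\theta$ from (2). We denote this prior by $\Pi$.

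For coefficients generated by (2), and designs with operator norm at most $\exp(\log^2p)$, we prove the following.

- *Oracle estimation.* If $\mathbb E|T(\alpha)|^q\le1$, the projected posterior mean under $\Pi$ has regret $o(p)$, uniformly in $T$ and $X$. The design may have $p>n$, repeated columns, or any other collinearity.

- *Oracle variable selection.* If in addition the effective rank of $X$ is proportional to $p$, the posterior probabilities of $\{|\theta_j|>c\}$ agree with the oracle's on average over $j$, for each fixed $c>0$.

- *Limits of learning.* No estimator improves $o(p)$ to $O(p^{1-\eta})$ for any $\eta>0$, and at $q=2$ the minimax regret is linear. With tails of the same order as the horseshoe's, two activation functions can give the same law of $y$ and different posteriors.

Section 2 gives the two properties of the Gaussian weights in (2) on which the theory rests. Section 3 states the oracle results, Section 4 states the lower bounds, and Section 5 is a discussion. All proofs are in the Supplementary Materials.

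## 2 Two Properties of Gaussian Weights

The prior (2) depends on $T$ only through the law $F$ of $T(\alpha)^2$. Every law on $[0,\infty)$ arises from some non-decreasing $T$, by a quantile transformation. Let $\phi_v$ be the $N(0,v)$ density, and write
$$
G_F=\int N(0,v)\,F(dv),\qquad \lambda_F(s)=-\log\int e^{-sv}F(dv).
$$
Then $\theta_j\sim G_F$ and $\mathbb E e^{it\theta_j}=\exp\{-\lambda_F(t^2/2)\}$. We write $\mathbb E_F$ for expectation under (1) and (2), and $P_F$ for the law of $y$. The class
$$
\mathcal F_q(a)=\Big\{F:\int v^{q/2}F(dv)\le a\Big\}
$$
is compact in the weak topology, which is the topology used throughout.

### 2.1 Identification from one linear combination

A collinear design may reveal only linear combinations $\sum_j\pm\sqrt{b_j}\,\theta_j$. The law of such a combination is determined by $\sum_j\lambda_F(b_js)$. Whether it determines the law of $\theta_j$ is a classical question going back to Linnik; see Kagan et al. (1973) and Jacobsen et al. (2009). The Mellin transform method of that literature gives a uniform answer for neuronized priors.

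**Proposition 2.1.** *Let $q>2$ and $\delta\in(0,1]$, and let $F\ne F'$ belong to $\mathcal F_q(2)$. There are $S,\gamma>0$ such that*
$$
\max_{0\le s\le S}\Big|\sum_j\{\lambda_F(b_js)-\lambda_{F'}(b_js)\}\Big|\ge\gamma
$$
*for every finite nonnegative sequence with $\sum_jb_j\le1$ and $\max_jb_j\ge\delta$.*

### 2.2 A Tweedie-type formula for a single coefficient

The characteristic function of $G_F$ has no real zero. By the Tauberian theorem of Wiener (1932), posterior expectations for $\theta_j$ can therefore be approximated using shifts of $y$ along $X_j$. Below, $\psi G_F$ is the signed measure with density $\psi$ with respect to $G_F$, and $\|\cdot\|_1$ is the total variation norm.

**Proposition 2.2.** *Let $F_\infty$ be a law on $[0,\infty)$ and let $\eta>0$. Let $\psi$ be a bounded Borel function that is continuous at $0$, with $\psi(0)=0$. There are a compactly supported continuous function $K$ and a neighborhood $U$ of $F_\infty$ such that*
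$$
\|K*G_F-\psi G_F\|_1\le\eta\qquad\text{for all }F\in U.\tag{3}
$$
*Consequently, for every $F\in U$, every design, every $j$, and every Borel $\sigma:\mathbb R^n\to[-1,1]$,*
$$
\Big|\mathbb E_F[\psi(\theta_j)\sigma(y)]-\int K(t)\,\mathbb E_F\,\sigma(y+tX_j)\,dt\Big|\le\eta.\tag{4}
$$

The kernel $K$ requires only rough knowledge of $F$, which Proposition 2.1 will supply. All of the sensitive dependence on $F$ is confined to the law of $y$. The central step of our proof, Lemma A.4, removes this dependence. It shows that the likelihood ratio between a discretized oracle model and the hierarchical model barely changes when $y$ is shifted along a typical column. No stability of the posterior as a function of $F$ is needed.

## 3 Theoretical Properties of Learned Neuronized Priors

### 3.1 Estimation of the coefficients

Let $\widehat\theta_F=\mathbb E_F(\theta\mid y)$ be the oracle. For $F$ with finite mean, the regret of an estimator $\widetilde\theta$ is
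$$
\operatorname{Reg}(\widetilde\theta;X,F)=\mathbb E_F\|\widetilde\theta-\theta\|_2^2-\mathbb E_F\|\widehat\theta_F-\theta\|_2^2=\mathbb E_F\|\widetilde\theta-\widehat\theta_F\|_2^2 .
$$
The *effective rank* of the design is $d(X)=\operatorname{tr}\{XX^\top(I+XX^\top)^{-1}\}$. Limits are taken as $p\to\infty$, and $n$ is arbitrary.

**Regularity conditions:**

(A1) Moments: $F\in\mathcal F_q(1)$, with $q>2$ as in Definition 1.1.

(A2) Signal-to-noise ratio: $\|X\|_{\rm op}\le\exp(\log^2p)$.

(A3) Effective rank: $d(X)\ge\delta p$ for a fixed $\delta>0$.

Any other known moment bound reduces to (A1) by a change of units. Up to such a change, (A1) covers the ReLU and linear activations, spike-and-slab priors with Gaussian or Laplace slabs, and Student priors with more than $q$ degrees of freedom. Condition (A2) allows every signal-to-noise ratio that is polynomial in $p$. Condition (A3) is assumed only in Section 3.2.

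**Theorem 3.1.** *Let $\widehat\theta=\mathbb E_\Pi(\theta\mid y)$. Then $p^{-1}\|\widehat\theta-\widehat\theta_F\|_2^2\to0$ in $P_F$-probability, uniformly over $F$ and $X$ satisfying (A1) and (A2). If $\bar\theta$ is the projection of $\widehat\theta$ onto the centered Euclidean ball of radius $2\sqrt p$, then*
$$
\sup_{X:\,(\mathrm{A2})}\ \sup_{F\in\mathcal F_q(1)}\operatorname{Reg}(\bar\theta;X,F)=o(p).
$$

Since the oracle minimizes the risk, $\bar\theta$ is within $o(p)$ of every competitor. This includes penalized likelihood and fixed shrinkage priors with ideal tuning.

The bound in (A1) need not be known if uniformity in $T$ is not required. Let $q\downarrow2$ and let the moment bound increase to infinity, both slowly enough. A diagonal argument then gives one sequence of estimators whose regret is $o(p)$ for each fixed $T$ having some moment of order above two, uniformly over designs with $\|X\|_{\rm op}\le p^C$ for any fixed $C$.

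### 3.2 Variable selection

Selection needs more than the posterior mean, and some information condition is then necessary. For example, when $X=0$ the oracle posterior is the unknown prior itself. Condition (A3) asks only that a positive fraction of $p$ singular values be bounded away from zero.

**Theorem 3.2.** *Let $\psi$ be a bounded Borel function that is continuous at $0$. Uniformly over $F$ and $X$ satisfying (A1)–(A3),*
$$
\frac1p\sum_{j=1}^p\mathbb E_F\big|\mathbb E_\Pi\{\psi(\theta_j)\mid y\}-\mathbb E_F\{\psi(\theta_j)\mid y\}\big|\to0 .
$$

**Corollary 3.3.** *The following hold uniformly under (A1)–(A3).*

*(a) Fix $c>0$. For every data-dependent set $\widehat S\subset\{1,\dots,p\}$,*
$$
\mathbb E_F\,\#\{j\in\widehat S:|\theta_j|\le c\}=\mathbb E_F\sum_{j\in\widehat S}\Pi(|\theta_j|\le c\mid y)+o(p).
$$

*(b) Consider a loss $\sum_j\ell(a_j,\theta_j)$ with finitely many actions, where each $\ell(a,\cdot)$ is bounded, Borel and continuous at $0$. The Bayes rule under $\Pi$ has risk within $o(p)$ of the oracle Bayes rule.*

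Thus the posterior reports the expected number of false discoveries correctly to first order. It also attains the oracle's trade-off between false positives and false negatives.

## 4 Limits of Learning the Activation Function

All our lower bounds use one simple family of designs. For $b\in(0,1)$, let $X^{(b)}$ have $n=\lfloor p/3\rfloor$ rows, with
$$
y_i=\tfrac12\{\theta_{3i-2}+\sqrt b\,(\theta_{3i-1}+\theta_{3i})\}+\xi_i.\tag{5}
$$
The rows are orthogonal, $\|X^{(b)}\|_{\rm op}\le1$, and $d(X^{(b)})\ge n/5$. For $q\ge2$, define the worst-design minimax regret
$$
\mathcal R_q(p)=\sup_{X:\,(\mathrm{A2})}\ \inf_{\widetilde\theta}\ \sup_{F\in\mathcal F_q(1)}\operatorname{Reg}(\widetilde\theta;X,F).
$$

**Theorem 4.1.** *There are constants $c_q>0$ such that, for large $p$,*
$$
\mathcal R_2(p)\ge c_2\,p,\qquad\text{and}\qquad \frac{c_q\,p}{(\log p)^{2q+4}}\le\mathcal R_q(p)=o(p)\quad\text{for }q>2.
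$$
*Both lower bounds hold on designs of the form (5).*

For infinite-variance priors the obstruction can be exact, even for two fixed activation functions.

**Theorem 4.2.** *For each $\beta\in(0,2)$ there are $b\in(0,1)$, constants $c,c'>0$, and laws $F_+,F_-$, none depending on $p$, with the following properties.*

*(a) Both priors satisfy $\mathbb P(|\theta_j|>x)\asymp x^{-\beta}$ as $x\to\infty$.*

*(b) Under $X^{(b)}$ we have $P_{F_+}=P_{F_-}$.*

*(c) Under $X^{(b)}$, all statistics $\widehat\pi_1,\dots,\widehat\pi_p$ satisfy*
$$
\max_{F\in\{F_+,F_-\}}\frac1p\sum_{j=1}^p\mathbb E_F\big|\widehat\pi_j-\mathbb P_F(|\theta_j|>c\mid y)\big|\ge c'.
$$

The case $\beta=1$ has the tail order of the horseshoe and Cauchy priors. The theorem concerns learning a prior with such tails nonparametrically. It does not concern tuning within a known parametric family.

## 5 Discussion

Under a moment bound of order above two, the choice among neuronized priors can be left to the posterior with no first-order cost in estimation, however collinear the design. The Gaussian weight in (2) is what makes this possible. It identifies the prior from linear combinations, and it rules out zeros of the characteristic function.

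The results have several limits. They concern random coefficients and a known error variance. An error of $o(p)$ is informative when a positive fraction of the coefficients is non-negligible, as in polygenic models; we do not prove regret $o(s)$ when only $s\ll p$ coefficients are nonzero. The upper bound uses compactness and has no explicit rate, although Theorem 4.1 shows that at most a polylogarithmic factor can be gained. Finally, we make no claim about the cost of computing the posterior.

# Supplementary Materials

## A Proofs of Main Results

### A.1 The two propositions

*Proof of Proposition 2.1.* Put $r=\min(q/2,2)>1$ and $D_F(s)=\lambda_F(s)/s$, with $D_F(0)=\int v\,dF$. Jensen's inequality gives $D_F(s)\le D_F(0)$. Also $\lambda_F(s)\ge\int(1-e^{-sv})\,dF$, and $1-e^{-x}\ge x-x^r$ for $x\ge0$. Hence, for $F\in\mathcal F_q(2)$,
$$
0\le D_F(s)\le D_F(0)\le2,\qquad D_F(0)-D_F(s)\le2s^{r-1}.\tag{6}
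$$
On $\mathcal F_q(2)$, weak convergence implies convergence of means and locally uniform convergence of Laplace transforms. With (6), this shows that
$$
F\mapsto D_F\ \text{ is continuous from }\mathcal F_q(2)\text{ to }C[0,S]\text{, for every }S.\tag{7}
$$

Let $D=D_F-D_{F'}$. With a sequence $(b_j)$ associate the measure $\omega$ on $[0,1]$ that puts mass $b_j$ at the point $b_j$, for each $j$. The sum in the proposition equals $s\int D(bs)\,\omega(db)$. Moreover $\omega([0,1])\le1$ and $\omega([\delta,1])\ge\delta$, and these two constraints define a weakly compact set of measures. If the proposition failed, a weak limit would give a measure $\omega$ in this set with
$$
\int D(bs)\,\omega(db)=0\qquad\text{for all }s>0.
$$
Letting $s\downarrow0$ gives $D(0)=0$. By (6), the Mellin transform $\mathcal M(z)=\int_0^\infty D(s)s^{-z-1}ds$ then converges absolutely and is analytic in the strip $0<\operatorname{Re}z<r-1$. Fubini's theorem gives
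$$
\mathcal M(z)\int_{(0,1]}b^z\,\omega(db)=0 .
$$
The second factor is positive for real $z$. So $\mathcal M$ vanishes on a real interval, and hence on the strip. Uniqueness of Mellin transforms gives $D\equiv0$. Thus $F=F'$, a contradiction. ∎

*Proof of Proposition 2.2.* Wiener's theorem states that the translates of $h\in L^1(\mathbb R)$ span a dense subspace of $L^1(\mathbb R)$ if the Fourier transform of $h$ has no real zero. This applies to $h=\phi_1*G_{F_\infty}$. Since $\psi(0)=0$, the measure $\psi G_{F_\infty}$ is absolutely continuous. Hence some $K\in L^1$ satisfies $\|K*G_{F_\infty}-\psi G_{F_\infty}\|_1<\eta$. By density, $K$ may be taken continuous with compact support.

The map $v\mapsto K*\phi_v-\psi\phi_v$, with value $K$ at $v=0$, is bounded and continuous from $[0,\infty)$ to $L^1$. Continuity at $0$ uses the continuity of $\psi$ at $0$. The integral of this map against $F$ is therefore norm-continuous in $F$, by Skorokhod's representation and dominated convergence. This gives (3).

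Finally, the difference in (4) is the integral of
$$
x\mapsto\mathbb E_F\,\sigma\Big(xX_j+\sum_{l\ne j}\theta_lX_l+\xi\Big)
$$
against $\psi G_F-K*G_F$, and this function is bounded by one. ∎

### A.2 Approximation and change of measure

To prove a uniform limit, it suffices to take arbitrary admissible sequences $(X,F_p)$ and prove the limit along a further subsequence. For the rest of Section A we therefore assume (A1), (A2) and $F_p\to F_\infty$. Neighborhoods are open subsets of $\mathcal F_q(2)$ and do not depend on $p$. Let $\mathcal H_p$ be the set of $F\in\mathcal F_q(2)$ supported on $[h_-^2,h_+^2]$. The hyper-prior is concentrated on $\mathcal H_p$.

The first lemma uses the moment-matching method of Ghosal and van der Vaart (2001).

**Lemma A.1.** *There are $F_*=F_{*,p}\in\mathcal H_p$ and $H=C\log^5p$ such that $F_*\to F_\infty$ and $\|P_{F_p}-P_{F_*}\|_1\to0$. Moreover, for each neighborhood $U$ of $F_\infty$ and all large $p$,*
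$$
\int_UP_F\,\Pi(dF)\ge e^{-H}P_{F_*}.\tag{8}
$$

*Proof.* First clip $|T(\alpha_j)|$ to the interval $[h_-,h_+/2]$. Clipping from above affects some coordinate with probability at most $p(2/h_+)^q\to0$. Clipping from below changes $X\theta$ by a vector of expected norm at most $\|X\|_{\rm op}h_-\sqrt p\to0$. So the law of $y$ changes by $o(1)$ in total variation. The clipped mixing laws still converge to $F_\infty$, and they lie in $\mathcal F_q(1+h_-^q)$.

Partition $[h_-^2,h_+^2/4]$ into $O(\log^2p)$ intervals, each contained in some $[v,3v/2]$. Let $m=\lceil3\log p\rceil$. On each interval, Carathéodory's theorem replaces the mixing measure by one with at most $m+2$ atoms and the same moments of orders $0,\dots,m-1$ and $q/2$. Call the result $F_*$. For $0\le u\le1/2$ we have the Hermite expansion
$$
\frac{\phi_{v(1+u)}(x)}{\phi_v(x)}=\sum_{k\ge0}\frac{(u/2)^k}{k!}\,\mathrm{He}_{2k}(x/\sqrt v).
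$$
Its $k$th term has $L^2(\phi_v)$ norm at most $u^k$. Hence the law of one coefficient changes by at most $4\cdot2^{-m}\le4p^{-2}$ in total variation norm. This proves the first two claims.

The law $F_*$ has $O(\log^3p)$ atoms. Allowing zero weights, write it as weights $\pi_k^*$ at points $(h_k^*)^2$, for $k\le N$. Before the conditioning in Definition 1.1, the random $F$ is distributed as uniform Dirichlet weights $\pi_k$ at points $h_k^2$, with independent log-uniform $h_k$. Consider the event
$$
\pi_k\ge(1-p^{-q})\pi_k^*,\qquad h_k^*\le h_k\le(1+1/p)h_k^*\qquad(k\le N).
$$
Its probability is
$$
p^{-q(N-1)}\Big\{\frac{\log(1+1/p)}{\log(h_+/h_-)}\Big\}^N\ge e^{-C\log^5p}.
$$
On this event,
$$
\sum_k\pi_kh_k^q\le(1+1/p)^q(1+h_-^q)+p^{-q}h_+^q\le2,
$$
so the conditioning can only increase its probability. Also $G_F\ge(1-2/p)G_{F_*}$ on this event. It follows that $P_F\ge(1-2/p)^pP_{F_*}$. It also follows that $F\in U$ for large $p$, because weak convergence of $G_F$ implies weak convergence of $F$. This proves (8). ∎

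For a neighborhood $U$ of $F_\infty$, let $\mathbb Q_U$ be the joint law of $(T,\alpha,w,y)$ under $\Pi$, conditioned on $F\in U$. We write $\mathbb Q$ when $U=\mathcal F_q(2)$, and $\mathbb E_*$ for $\mathbb E_{F_*}$. Let $f$ be the density of $P_{F_*}$ with respect to the law of $y$ under $\mathbb Q_U$. By (8), $0<f\le e^H$. Jensen's inequality gives, for every nonnegative random variable $Z$ and every $a>0$,
$$
\mathbb E_{\mathbb Q_U}[f(y)Z]\le a^{-1}\big(H+\log\mathbb E_{\mathbb Q_U}e^{aZ}\big).\tag{9}
$$
For $M\ge1$, define the tail energy
$$
R_M=\frac1p\sum_j\theta_j^2\,1\{|\theta_j|>M\text{ or }|T(\alpha_j)|>M\}.
$$

**Lemma A.2.** *(a) Suppose that $u_F:\mathbb R\to[0,\Lambda]$ and $\int u_F\,dG_F\le\bar u$ for all $F\in U\cap\mathcal H_p$. Then*
$$
\mathbb E_{\mathbb Q_U}\Big[f(y)\,\frac1p\sum_ju_F(\theta_j)\Big]\le\bar u+\Lambda\sqrt{H/p}.
$$

*(b) Let $\tau_M=C_qM^{2-q}$ for a suitable constant $C_q$. Then $\mathbb E_FR_M\le\tau_M$ on $\mathcal F_q(2)$, and*
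$$
\mathbb E_{\mathbb Q}[f(y)R_M]\le\tau_M+o(1),\qquad \sup_{F\in\mathcal H_p}\mathbb P_F(R_M>2\tau_M)\le\exp(-\tau_Mp^{1-2\kappa}/4).
$$

*Proof.* For (a), let $Z$ be the average over $j$. Hoeffding's lemma, applied given $F$, yields $\log\mathbb E e^{aZ}\le a\bar u+a^2\Lambda^2/(8p)$. Optimize over $a$ in (9).

For (b), each summand $Z_j$ of $pR_M$ is at most $M^{2-q}|T(\alpha_j)|^q(|w_j|^q+w_j^2)$. Choose $C_q$ so that $\mathbb E_F[Z_je^{w_j^2/4}]\le\tau_M$ on $\mathcal F_q(2)$. For $F\in\mathcal H_p$ we have $Z_j/(4h_+^2)\le w_j^2/4$. The inequality $e^x\le1+xe^x$ then gives
$$
\mathbb E_F\exp\{pR_M/(4h_+^2)\}\le\exp\{p\tau_M/(4h_+^2)\}.
$$
Now use (9), the fact that $h_+^2H=o(p)$, and Markov's inequality. ∎

### A.3 Consistency for the activation function

**Lemma A.3.** *Under (A3), $\mathbb E_*\Pi(F\notin U\mid y)\to0$ for every neighborhood $U$ of $F_\infty$.*

*Proof.* We use the testing argument of Schwartz (1965). The set $\mathcal F_q(2)\setminus U$ is compact. It therefore suffices to show that each $F'\ne F_\infty$ has a neighborhood whose posterior mass tends to zero.

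*The test statistic.* Let $A=X^\top(I+XX^\top)^{-1}$ and $B=AX$. Consider the ridge estimator $\check\theta=Ay=B\theta+A\xi$. We have
$$
B^2+AA^\top=B\preceq I,\qquad \operatorname{tr}B=d(X)\ge\delta p.\tag{10}
$$
So the set $\mathcal I=\{i:B_{ii}\ge\delta/2\}$ has at least $\delta p/2$ elements. For $i\in\mathcal I$, the sequence $b_j=B_{ij}^2$ has sum at most $1$ and maximum at least $\delta^2/4$. Furthermore,
$$
\mathbb E_F\cos(\sqrt{2s}\,\check\theta_i)=\exp\Big\{-s(AA^\top)_{ii}-\sum_j\lambda_F(B_{ij}^2s)\Big\},\tag{11}
$$
and the exponent lies in $[-3s,0]$.

Take $S$ and $\gamma$ from Proposition 2.1, applied to $F_\infty$, $F'$ and $\delta^2/4$. We can then choose $s_i\in[0,S]$ and signs $e_i$ so that
$$
\Psi=\frac1p\sum_{i\in\mathcal I}e_i\cos(\sqrt{2s_i}\,\check\theta_i)
$$
satisfies $\mathbb E_{F_\infty}\Psi-\mathbb E_{F'}\Psi\ge5c$, where $c=\delta\gamma e^{-3S}/10$.

By (11), $|\mathbb E_{F_1}\Psi-\mathbb E_{F_2}\Psi|\le S\sup_{[0,S]}|D_{F_1}-D_{F_2}|$. So by (7) there is a neighborhood $U'$ of $F'$, free of $p$ and $X$, on which $|\mathbb E_F\Psi-\mathbb E_{F'}\Psi|\le c$. Likewise $|\mathbb E_*\Psi-\mathbb E_{F_\infty}\Psi|\le c$ for large $p$.

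*Concentration.* We claim that, for some $c'>0$ and all large $p$,
$$
\sup_{F\in\mathcal H_p}\mathbb P_F(|\Psi-\mathbb E_F\Psi|>c)\le\exp(-c'p^{1-2\kappa}).\tag{12}
$$
By (10), $\Psi$ is a $\sqrt{2S/p}$-Lipschitz function of $(\theta,\xi)$. Let $\theta^M$ be $\theta$ clipped coordinatewise to $[-M,M]$. We make three approximations, each to within $c/9$.

1. Replacing $\theta$ by $\theta^M$ changes $\Psi$ by at most $\sqrt{2SR_M}$. For a large fixed $M$, Lemma A.2(b) makes this at most $c/9$, except with probability $\exp(-\tau_Mp^{1-2\kappa}/4)$.

2. By Gaussian concentration, $\Psi(\theta^M,\xi)$ is within $c/9$ of its average $\bar\Psi(\theta^M)$ over $\xi$, except with probability exponentially small in $p$.

3. Changing $ap$ coordinates of $\theta^M$ changes $\bar\Psi$ by at most $2M\sqrt{2Sa}$. Under a product measure, the points at Hamming distance at least $ap$ from a set of probability at least $1/2$ have probability at most $2e^{-a^2p}$ (Talagrand, 1995, Proposition 2.1.1). Taking $a$ small, $\bar\Psi(\theta^M)$ is within $c/9$ of its median, except with probability exponentially small in $p$.

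Since $|\Psi|\le1$, that median is within $c/2$ of $\mathbb E_F\Psi$ for large $p$. This proves (12).

*Conclusion.* Let $\mathcal E=\{\Psi\ge\mathbb E_{F_\infty}\Psi-2c\}$. By (12), $P_{F_*}(\mathcal E^c)\to0$, and
$$
\mathbb E_*[\Pi(F\in U'\mid y)1_{\mathcal E}]=\mathbb E_{\mathbb Q}[f(y)1\{F\in U'\}1_{\mathcal E}]\le\exp(H-c'p^{1-2\kappa})\to0.\qquad∎
$$

### A.4 Stability of the likelihood ratio under shifts

Assume in this subsection that $F_\infty$ is not the point mass at $0$. Choose $0<v_0<v_1$ and $c_0>0$ with $F_\infty((v_0,v_1))>c_0$. Let $U$ be any neighborhood of $F_\infty$ on which this inequality persists. Put $\nu=N(0,v_0/2)$. For $F\in\mathcal H_p$, let $g_F>0$ be the density of $G_F$, and let $\rho_F=d(G_F*\nu)/dG_F$. We first check that
$$
\sup_p\ \sup_{F\in U\cap\mathcal H_p}\int\rho_F^2\,dG_F\le C.\tag{13}
$$
For $|u|\le1/2$ we have $\int\phi_{v(1+u)}^2/\phi_v=(1-u^2)^{-1/2}\le2$. Split the density $\int\phi_{v+v_0/2}\,F(dv)$ of $G_F*\nu$ into the part $g_1$ coming from $v>v_0$ and the part $g_2$ coming from $v\le v_0$. By the Cauchy–Schwarz inequality,
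$$
\int\frac{g_1^2}{g_F}\le\int_{v>v_0}\Big(\int\frac{\phi_{v+v_0/2}^2}{\phi_v}\Big)F(dv)\le2 .
$$
Similarly $\int g_2^2/\phi_{v_0}\le2$, and $g_F\ge c_0\sqrt{v_0/v_1}\,\phi_{v_0}$. This proves (13).

Enlarge each probability space by an independent uniform index $J\in\{1,\dots,p\}$ and an independent $t\sim\nu$. Set $y'=y+tX_J$. Given $F$ and $J$, passing from $y$ to $y'$ changes only the law of the $J$th coefficient. Hence, for bounded $k$ and $K=k\phi_{v_0/2}$, and whenever the expectations exist,
$$
\mathbb E_F\big[k(t)\,h(J,\theta_J+t,y')\big]=\mathbb E_F\Big[\frac{K*G_F}{g_F}(\theta_J)\,h(J,\theta_J,y)\Big].\tag{14}
$$
For $k\equiv1$, the ratio on the right is $\rho_F$.

**Lemma A.4.** *Let $\Lambda=p^{1/4}$ and $W=f(y')\,1\{\rho_F(\theta_J+t)\le\Lambda\}$. Then $\mathbb E_{\mathbb Q_U}|W-f(y)|\to0$.*

*Proof.* By (14) and Lemma A.2(a) with $u_F=\rho_F1\{\rho_F\le\Lambda\}$,
$$
\mathbb E_{\mathbb Q_U}W\le1+\Lambda\sqrt{H/p}=1+o(1).\tag{15}
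$$
Next take $u_F(x)=\nu\{t:\rho_F(x+t)>\Lambda\}$. Its $G_F$-mean is $\int\rho_F1\{\rho_F>\Lambda\}\,dG_F\le C/\Lambda$, by (13). Lemma A.2(a) gives
$$
\mathbb E_{\mathbb Q_U}\big[f(y)1\{\rho_F(\theta_J+t)>\Lambda\}\big]=O(p^{-1/4}).\tag{16}
$$

Let $\Delta=\log f(y')-\log f(y)$ and $\widetilde\Delta=\min(\Delta,\tfrac18\log p)$. Splitting according to whether $\rho_F(\theta_J+t)\le\Lambda$, and using (15) and (16),
$$
\mathbb E_*e^{\widetilde\Delta}=\mathbb E_{\mathbb Q_U}\min\{f(y'),\,p^{1/8}f(y)\}\le\mathbb E_{\mathbb Q_U}W+O(p^{-1/8})\le1+o(1).\tag{17}
$$

We now show that $\mathbb E_*\widetilde\Delta\to0$. We have $\log f\le H$ and $P_{F_*}(\log f<-x)\le e^{-x}$. So $\log f(y)$ has $L^4(P_{F_*})$ norm $O(H)$. For large $p$, $F_*\in U\cap\mathcal H_p$. By (14),
$$
\mathbb E_*\Delta=\mathbb E_*\Big[\log f(y)\cdot\frac1p\sum_j\{\rho_{F_*}(\theta_j)-1\}\Big]=O(H/\sqrt p),
$$
because the summands are independent and centered, with bounded variance by (13). In the same way,
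$$
\mathbb E_*\log^2f(y')=\mathbb E_*[\rho_{F_*}(\theta_J)\log^2f(y)]=O(H^2),
$$
so $\mathbb E_*\Delta^2=O(H^2)$. By (17), $\mathbb P_*(\Delta\ne\widetilde\Delta)\le2p^{-1/8}$ for large $p$. The Cauchy–Schwarz inequality gives $\mathbb E_*|\Delta-\widetilde\Delta|=O(Hp^{-1/16})$. Thus $\mathbb E_*\widetilde\Delta\to0$.

With (17), this yields
$$
\mathbb E_*(e^{\widetilde\Delta}-1-\widetilde\Delta)\to0 .
$$
The function $e^x-1-x$ is nonnegative, and it is bounded away from zero outside each neighborhood of $0$. Hence $\Delta\to0$ in probability. By (16),
$$
\mathbb E_{\mathbb Q_U}(f(y)-W)_+\le\mathbb E_*(1-e^\Delta)_++O(p^{-1/4})\to0 .
$$
Finally, $|W-f|=(W-f)+2(f-W)_+$ and $\mathbb E_{\mathbb Q_U}f(y)=1$, so (15) completes the proof. ∎

### A.5 The oracle theorems

*Proof of Theorem 3.2.* After an affine change of $\psi$, assume that $\psi(0)=0$ and $|\psi|\le1$. Fix $\eta>0$. For a neighborhood $U$ of $F_\infty$ chosen below, put
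$$
\psi_j^\circ(y)=\mathbb E_{F_p}\{\psi(\theta_j)\mid y\},\qquad \psi_j^U(y)=\mathbb E_{\mathbb Q_U}\{\psi(\theta_j)\mid y\}.
$$
The posterior mean of $\psi(\theta_j)$ under $\Pi$ differs from $\psi_j^U$ by at most $2\Pi(F\notin U\mid y)$. By Lemmas A.1 and A.3, it therefore suffices to prove
$$
\limsup_p\ \mathbb E_{F_p}|\psi_J^U-\psi_J^\circ|\le2\eta,\tag{18}
$$
where $J$ is an independent uniform index.

If $F_\infty$ is the point mass at $0$, choose $U$ so that $\int|\psi|\,dG_F\le\eta$ on $U$. Then $\mathbb E_{F_p}|\psi_J^\circ|\le\eta$ for large $p$, and $\mathbb E_*|\psi_J^U|\le\eta+o(1)$ by Lemma A.2(a). Lemma A.1 gives (18).

Otherwise take $K$ and $U$ from Proposition 2.2, and shrink $U$ so that Section A.4 applies. The function $k=K/\phi_{v_0/2}$ is bounded. Define
$$
\sigma_j=\operatorname{sign}(\psi_j^U-\psi_j^\circ),\qquad \widetilde\psi_F=\frac{K*G_F}{g_F}\,1\{\rho_F\le\Lambda\}.
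$$
For $F\in U\cap\mathcal H_p$, the function $|\psi-\widetilde\psi_F|$ is at most $1+\|k\|_\infty\Lambda$. By (3) and Markov's inequality, its $G_F$-mean is at most $\eta+1/\Lambda$. Write $\approx_\eta$ for equality up to an error of absolute value at most $\eta+o(1)$. Then
$$
\begin{aligned}
\mathbb E_{F_p}[\sigma_J\psi_J^U]
&=\mathbb E_{\mathbb Q_U}[f(y)\sigma_J(y)\psi(\theta_J)]+o(1)&&\text{(Lemma A.1)}\\
&\approx_\eta\mathbb E_{\mathbb Q_U}[f(y)\sigma_J(y)\widetilde\psi_F(\theta_J)]&&\text{(Lemma A.2(a))}\\
&=\mathbb E_{\mathbb Q_U}[k(t)\sigma_J(y')W]&&\text{(by (14))}\\
&=\mathbb E_{\mathbb Q_U}[k(t)\sigma_J(y')f(y)]+o(1)&&\text{(Lemma A.4)}\\
&=\mathbb E_{F_p}[k(t)\sigma_J(y+tX_J)]+o(1)&&\text{(Lemma A.1)}\\
&\approx_\eta\mathbb E_{F_p}[\sigma_J(y)\psi(\theta_J)]&&\text{(by (4))}\\
&=\mathbb E_{F_p}[\sigma_J\psi_J^\circ].
\end{aligned}
$$
This is (18). ∎

*Proof of Corollary 3.3.* For (a), condition on $y$ and apply Theorem 3.2 to $\psi(x)=1\{|x|\le c\}$. For (b), the conditional excess risk at coordinate $j$ is at most
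$$
2\sum_a\big|\mathbb E_\Pi\{\ell(a,\theta_j)\mid y\}-\mathbb E_F\{\ell(a,\theta_j)\mid y\}\big| .
$$
Apply Theorem 3.2 to each $\ell(a,\cdot)$. ∎

*Proof of Theorem 3.1.* Passing to a subsequence, assume that $d(X)/p$ converges.

*Case 1: the limit is positive.* Let $\psi$ clip its argument to $[-M,M]$. By Jensen's inequality, $p^{-1}\|\widehat\theta-\widehat\theta_{F_p}\|_2^2$ is at most
$$
\frac3p\sum_j\big[\mathbb E_\Pi\{\psi(\theta_j)\mid y\}-\mathbb E_{F_p}\{\psi(\theta_j)\mid y\}\big]^2+3\,\mathbb E_\Pi(R_M\mid y)+3\,\mathbb E_{F_p}(R_M\mid y).
$$
The first term tends to zero in mean, by Theorem 3.2. By Lemma A.2(b), the second has $P_{F_*}$-mean at most $3\tau_M+o(1)$, and the third has $P_{F_p}$-mean at most $3\tau_M$. Apply Markov's inequality and Lemma A.1, and then let $M\to\infty$. This gives convergence in probability.

*Case 2: $d(X)=o(p)$.* We show that both estimators are negligible. Let $D$ be the diagonal matrix with entries $T(\alpha_j)1\{|T(\alpha_j)|\le M\}$. Write $\theta=Dw+\theta^{\rm big}$, so that $\|\theta^{\rm big}\|_2^2\le pR_M$. With $\Sigma=XD^2X^\top$, put
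$$
\zeta=\mathbb E(Dw\mid y,T,\alpha,\theta^{\rm big})=D^2X^\top(I+\Sigma)^{-1}(XDw+\xi).
$$
Given $(T,\alpha)$, the vector $\zeta$ is centered Gaussian with covariance $\Gamma=D^2X^\top(I+\Sigma)^{-1}XD^2\preceq M^2I$. Since $\Sigma\preceq M^2XX^\top$,
$$
\operatorname{tr}\Gamma\le M^2\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\le M^4d(X).
$$
In either model, the posterior mean of $\theta$ equals that of $\zeta+\theta^{\rm big}$. Thus
$$
\mathbb E_{F_p}\|\widehat\theta_{F_p}\|_2^2\le2M^4d(X)+2p\tau_M .
$$
The Gaussian moment generating function gives $\log\mathbb E_{\mathbb Q}\exp\{\|\zeta\|_2^2/(4M^2)\}\le M^2d(X)/2$. By (9) and Lemma A.2(b),
$$
\mathbb E_*\|\widehat\theta\|_2^2\le8M^2H+4M^4d(X)+2p\tau_M+o(p).
$$
Divide by $p$, let $p\to\infty$ and then $M\to\infty$, and use Lemma A.1. This proves the first assertion.

*The regret.* Projection onto the ball is a contraction, so
$$
\|\bar\theta-\widehat\theta_F\|_2\le\min\{\|\widehat\theta-\widehat\theta_F\|_2,\,4\sqrt p\}+(\|\widehat\theta_F\|_2-2\sqrt p)_+ .
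$$
The first term has second moment $o(p)$, by bounded convergence. By Jensen's inequality, the second moment of the second term is at most $\mathbb E_F(\|\theta\|_2^2-4p)_+$. This is $o(p)$ by the law of large numbers, since under (A1) the $\theta_j^2$ are uniformly integrable with mean at most one. ∎

## B Proofs of the Lower Bounds

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. For the lower bounds we use the two-point inequality
$$
\operatorname{Reg}(\widetilde\theta;X,F_+)+\operatorname{Reg}(\widetilde\theta;X,F_-)\ge\frac12\int\|\widehat\theta_{F_+}-\widehat\theta_{F_-}\|_2^2\,d(P_{F_+}\wedge P_{F_-}).\tag{19}
$$

**The case $q>2$.** We combine a log-periodic Lévy measure, as in Jacobsen et al. (2009), with moment matching by duality, as in Lepski et al. (1999). Constants depend only on $q$.

*Construction.* Let $k=\lfloor q/2\rfloor+1$, fix $\gamma\in(q/2,k)$, and set
$$
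b=2^{-1/\gamma},\qquad z=\gamma+\frac{i\pi}{\log(1/b)},\qquad m=\lceil5\log p\rceil .
$$
Then $2b^z=-1$. On real polynomials $P(v)=\sum_{l=0}^ma_lv^l$, define
$$
L(P)=\operatorname{Re}\sum_{l=1}^m\frac{a_l}{l-z}.
$$
Markov's inequality for polynomials gives $\|P^{(l)}\|_\infty\le(2m^2)^l\|P\|_\infty$ on $[0,1]$. This bounds the terms with $l<k$. The remaining terms add up to
$$
\operatorname{Re}\int_0^1\Big(P(v)-\sum_{l<k}a_lv^l\Big)v^{-1-z}\,dv,
$$
whose absolute value is at most $\|P^{(k)}\|_\infty/(k-\gamma)$. So $|L(P)|\le Cm^{2k}\|P\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_0$ on $[0,1]$ with
$$
\|\mu_0\|_1\le Cm^{2k},\qquad \int v^l\,d\mu_0=\operatorname{Re}\frac1{l-z}\quad(1\le l\le m).
$$

Let $\mu=\mu_0+1\{v>1\}\operatorname{Re}(v^{-1-z})\,dv$, with positive and negative parts $\mu_\pm$. Let $F_\pm$ be the compound Poisson law with jump intensity $\varepsilon\mu_\pm$, where $\varepsilon=cm^{-2k}$. For small $c$ the total intensity is at most one, and then
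$$
\int v^{q/2}dF_\pm\le C\varepsilon\int v^{q/2}d\mu_\pm\le1,
$$
because $\gamma>q/2$. So $F_\pm\in\mathcal F_q(1)$. Their Laplace exponents satisfy
$$
\lambda_+(s)-\lambda_-(s)=\varepsilon\int(1-e^{-sv})\,\mu(dv).
$$

*The laws of $y$ are close.* Let $S_b$ denote the push-forward by $v\mapsto bv$. Since $2b^z=-1$,
$$
\widetilde\mu:=\mu+2S_b\mu=\mu_0+2S_b\mu_0-1\{b<v\le1\}\operatorname{Re}(v^{-1-z})\,dv .
$$
This measure is supported on $[0,1]$, and $\varepsilon\|\widetilde\mu\|_1\le C$. For $1\le l\le m$, its $l$th moment is
$$
\operatorname{Re}\frac{(1+2b^l)-(1-b^{l-z})}{l-z}=0 .
$$
Under (5), the characteristic function of $2y_i$ at $t$ is $\exp\{-4s-\lambda_\pm(s)-2\lambda_\pm(bs)\}$, where $s=t^2/2$. By Taylor's theorem, the two characteristic functions differ by at most
$$
e^{-4s}\,\varepsilon\Big|\int(1-e^{-sv})\,\widetilde\mu(dv)\Big|\le Ce^{-4s}\frac{s^{m+1}}{(m+1)!}\le C2^{-m}e^{-2s}.
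$$
By Fourier inversion, the two densities of $2y_i$ differ by at most $C2^{-m}$ everywhere. Both have second moment at most $7$. Splitting at $|2y_i|=2^{m/3}$ bounds their $L^1$ distance by $C2^{-2m/3}\le Cp^{-2}$. Since the $y_i$ are independent,
$$
\|P_{F_+}-P_{F_-}\|_1\le C/p.\tag{20}
$$

*The oracles are not close.* For $s>0$,
$$
\Gamma(1-z)s^{z-1}=\sum_{l\ge0}\frac{(-s)^l}{l!\,(l+1-z)}+\int_1^\infty v^{-z}e^{-sv}\,dv .
$$
This is immediate when $\operatorname{Re}z<1$, and it extends to our non-real $z$ by analytic continuation. The moments of $\mu_0$ therefore give, for fixed $s\in(0,1]$,
$$
\lambda_+'(s)-\lambda_-'(s)=\varepsilon\int ve^{-sv}\mu(dv)=\varepsilon\big[\operatorname{Re}\{\Gamma(1-z)s^{z-1}\}+O(m^{2k}/m!)\big].
$$
Since $\operatorname{Im}z\ne0$, we can fix $s\in(0,1]$ for which the leading term is nonzero. Put $t=\sqrt{2s}$. Differentiating the characteristic function of $\theta_{3i-2}$ gives
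$$
\mathbb E_{F_\pm}[\theta_{3i-2}\sin(2ty_i)]=t\,\lambda_\pm'(s)\,\mathbb E_{F_\pm}\cos(2ty_i).
$$
The two cosine means are at least $e^{-7}$ and differ by $O(p^{-2})$, and $0\le\lambda_\pm'\le1$. So the two left-hand sides differ by at least $c\varepsilon$.

On the left we may replace $\theta_{3i-2}$ by its oracle posterior mean, whose second moment is at most one. By (20) and the Cauchy–Schwarz inequality,
$$
\Big|\int(\widehat\theta_{F_+}-\widehat\theta_{F_-})_{3i-2}\,\sin(2ty_i)\,d(P_{F_+}\wedge P_{F_-})\Big|\ge c\varepsilon-O(p^{-1/2}).
$$
Square, apply the Cauchy–Schwarz inequality again, and sum over $i\le n$. The right side of (19) is then at least $cp\varepsilon^2$. Since $4k\le2q+4$, this is the stated bound.

**The case $q=2$.** Take $b=1/2$. Let $F_\pm$ put mass $1/p$ at $a_\pm p$ and the remaining mass at $0$, where $a_+=1$ and $a_-=1/2$. Both laws lie in $\mathcal F_2(1)$.

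Suppose that $2y_i=x\sqrt p$ with $x\in[1,2]$. Configurations of block $i$ with exactly one nonzero coefficient contribute order $p^{-3/2}$ to the density of $2y_i$. Those with two or three contribute $O(p^{-5/2})$, and the zero configuration contributes an exponentially small amount. Hence, uniformly in $x\in[1,2]$,
$$
p^{-1/2}(\widehat\theta_{F_\pm})_{3i-2}\to\frac{x}{1+2\sqrt2\exp\{-x^2/(2a_\pm)\}} .
$$
The two limits differ by at least a positive constant on $[1,2]$.

The events
$$
\mathcal E_i=\{\sqrt p\le2y_i\le2\sqrt p,\ \ |2y_l|<\sqrt p\text{ for }l\ne i\}
$$
are disjoint. Keep only the configuration in which $\theta_{3i-2}$ is the sole nonzero coefficient. This shows that on $\mathcal E_i$ both densities of $y$ are at least $cp^{-3/2}\prod_{l\ne i}\phi_1(y_l)$. So $(P_{F_+}\wedge P_{F_-})(\mathcal E_i)\ge c/p$. Summing over $i\le n$, the right side of (19) is at least $cp$. ∎

*Proof of Theorem 4.2.* Put $\gamma=\beta/2\in(0,1)$, $b=2^{-1/\gamma}$ and $\omega=\pi/\log(1/b)$. Let $F_\pm$ be the infinitely divisible law on $[0,\infty)$ with no drift and Lévy density
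$$
\ell_\pm(v)=v^{-1-\gamma}\{1\pm\tfrac12\cos(\omega\log v)\}.
$$
This is the classical log-periodic construction; see Kagan et al. (1973) and Jacobsen et al. (2009). Each $F_\pm$ lies stochastically between two positive $\gamma$-stable laws. So $|\theta_j|$ lies stochastically between the absolute values of two symmetric $\beta$-stable variables. This proves (a).

Under (5), $2y_i$ is conditionally centered Gaussian with variance $4+V_1+bV_2+bV_3$, where the $V_l$ are independent with law $F_\pm$. The Lévy density of $V_1+bV_2+bV_3$ is
$$
\ell_\pm(v)+2b^{-1}\ell_\pm(v/b)=2v^{-1-\gamma},
$$
because $2b^\gamma=1$ and $\omega\log(1/b)=\pi$. It does not depend on the sign, which proves (b).

Since $F_+\ne F_-$, the symmetric laws $G_{F_+}$ and $G_{F_-}$ differ. So for some $c>0$, the two prior probabilities of $\{|\theta_j|>c\}$ differ by an amount $2c'>0$. By (b), these are the means of the two oracle posterior probabilities under one common law of $y$. The two posterior probabilities are therefore at least $2c'$ apart in $L^1$, for every $j$. The triangle inequality gives (c). ∎
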